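# A Short Proof of the Query Bounds for Density-Adjusted Active Covering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In active covering, a learner must query every positive example in a pool of $n$ points in $\mathbb R^D$ while wasting few queries. Bateni, Esfandiari, HosseinGhorban and Montaseri (KDD 2024) bound the expected excess cost of their learners DANA and DAA by $\widetilde O(n^{D/(D+1)})$ and $\widetilde O(n^{(D-1)/D})$. We give a short, self-contained proof of both bounds. The only sampling estimate it needs is the probability that one fixed set receives no positive example. The bound for DANA then follows from a union bound, and the bound for DAA from Markov's inequality and the intermediate value theorem. The proof uses no uniform convergence theorem, net, or chain of balls. It works under a weaker assumption on the density and gives smaller logarithmic factors.

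**KEYWORDS:** Active Covering, Active Learning, Geometric Probability.

## 1 INTRODUCTION

Labels are expensive, and in tasks such as fraud detection the aim of labeling is to find all the positive examples. Jiang and Rostamizadeh [4] formalized this task as active covering. They analyzed two learners that query a random initial sample and then query points in order of distance to known positives. Bateni et al. [1] multiplied this distance by the $D$-th root of the density. For the resulting learners, DANA and DAA, they replaced the global density bounds of [4] by local conditions.

To our knowledge, the analysis in [1] is the only published one for these two learners. It counts the initial positives with Hoeffding's inequality and invokes a uniform convergence theorem over all Euclidean balls [2]. For DAA it also proves that a neighborhood graph is connected. This involves joining two positives by a curve, placing balls of varying radii along it, comparing densities between consecutive balls, bounding the number of balls, and taking a union bound over balls and pairs.

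We replace this construction by a single random variable: the mass of the part of the positive support that is far from every positive example. Its expectation is tiny, by Fubini's theorem. If DAA ever has no nearby positive left to query, a point equidistant from the discovered and undiscovered positives shows that this mass is much larger than its expectation. Markov's inequality makes that unlikely.

### 1.1 Problem Setting

The pool $X$ consists of $n$ independent examples. With probability $p>0$ an example is positive and drawn from $\mathcal P_+$; otherwise it is negative and drawn from $\mathcal P_-$. The mixture $\mathcal P=p\mathcal P_++(1-p)\mathcal P_-$ has a density $f$ on $\mathbb R^D$. We write $\mathcal X$ and $\mathcal X_+$ for the supports of $\mathcal P$ and $\mathcal P_+$, and $X_+$ for the set of positive examples. Almost surely $X\subseteq\mathcal X$ and $X_+\subseteq\mathcal X_+$.

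Let $d$ be the Euclidean distance, with $d(x,\emptyset)=\infty$. Let $B(x,r)$ be the closed ball of radius $r$ about $x$, and $v_D$ the volume of the unit ball. Logarithms are natural. In asymptotic statements the distribution is fixed and $n\to\infty$.

**Definition 1 (Excess Query Cost).** *If a learner $A$ makes $Q_A$ queries up to the moment when all of $X_+$ has been queried, its excess query cost is $C_A=Q_A-n\mathcal P(\mathcal X_+)$.*

The assumptions involve constants $\phi_0,C_+,\alpha\in(0,1]$ and $C_{\mathcal X_+}>0$, and are numbered as in [1]. For $x\in\mathcal X$, let $N_x$ be a ball centered at $x$ with $\mathcal P(N_x)=\phi_0$, and let $\mu_x=\sup_{N_x}f$.

**Assumption 2.** *The set $\mathcal X_+$ is compact and has finitely many connected components. Every ball $B$ centered in $\mathcal X_+$ with $\mathcal P(B)\le\phi_0$ satisfies $\mathcal P_+(B)\ge C_+\mathcal P(B)$.*

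**Assumption 3.**

*(a) Every $x\in\mathcal X$ satisfies $f(x)\ge\alpha\mu_x$.*

*(b) For $x\in\mathcal X_+$, every ball $B\subseteq N_x$ centered at $x$ satisfies $\mathcal P(B)\ge\alpha f(x)\operatorname{Vol}(B)$.*

**Assumption 4.** *For $0\le\phi\le\phi_0$,*

$$\mathcal P_-\Big(\bigcup_{x\in\mathcal X_+}B\big(x,(\phi/(\mu_xv_D))^{1/D}\big)\Big)\le C_{\mathcal X_+}\phi^{1/D}.$$

Assumptions 2 and 4 are those of [1], except that we do not need the components to be path connected. In place of Assumption 3, that paper requires

$$\inf_{N_x}f\ge\alpha\mu_x\quad\text{for all }x\in\mathcal X.\tag{1}$$

Condition (1) immediately gives both (a) and (b), so our theorems imply those of [1]. The weakening matters because, read literally, (1) holds for no probability density (see Appendix A). Our assumptions do have examples. One is the uniform density on a cube, half of which is positive, with $\phi_0$ small and $\alpha=2^{-D}$.

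Let $c$ be the number of components of $\mathcal X_+$, and $q$ the least $\mathcal P_+$-mass of a component. There are finitely many components, so each is relatively open in the support $\mathcal X_+$. Hence $q>0$.

### 1.2 Our Contributions

We reprove both main theorems of [1], with explicit constants. The first concerns DANA (Algorithm 1) and is proved in Section 2.

**Theorem 5.** *Under Assumptions 2–4, if $n\ge2$ and $2\log n/(pC_+\alpha^3\phi_0)\le m\le n$, then*

$$\mathbb E[C_{\rm DANA}]\le m+1+C_{\mathcal X_+}\,n\left(\frac{2\log n}{pC_+\alpha^3m}\right)^{1/D}.$$

*In particular, $m=\lceil n^{D/(D+1)}(\log n)^{1/(D+1)}\rceil$ gives $\mathbb E[C_{\rm DANA}]\le O\big(n^{D/(D+1)}(\log n)^{1/(D+1)}\big)$.*

The second concerns DAA (Algorithm 2) and is proved in Section 3.

**Theorem 6.** *Under Assumptions 2–4, if $n$ is sufficiently large and $\log(cn)/(pq)\le m\le n$, then*

$$\mathbb E[C_{\rm DAA}]\le m+2+4C_{\mathcal X_+}\,n\left(\frac{2\log n}{pC_+\alpha^5n}\right)^{1/D}.$$

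*In particular, $m=\lceil n^{(D-1)/D}+\log(cn)/(pq)\rceil$ gives $\mathbb E[C_{\rm DAA}]\le O\big(n^{(D-1)/D}(\log n)^{1/D}\big)$.*

Each bound has one logarithm under the $D$-th root, where the corresponding bound in [1] has a product of two.

**Remark 7.** *As in [1], the learners are given $f$. Section 4 shows that a constant-factor approximation suffices.*

### 1.3 Preliminaries

Both learners rank a point $x$ by $d(x,A)f(x)^{1/D}$, where $A$ is a set of known positives. The following quantity gives the same ranking.

**Definition 8.** *For $x\in\mathcal X$ and a closed set $A$, the score of $x$ relative to $A$ is*

$$s(x,A)=v_Df(x)\,d(x,A)^D.$$

*For $t>0$, let $B_t(x)$ be the closed ball centered at $x$ with volume $t/f(x)$.*

Assumption 3(a) gives $f>0$ on $\mathcal X$, so $B_t(x)$ is well defined. Note that $s(x,A)\le t$ exactly when $B_t(x)$ meets $A$. Throughout, we put $\gamma=pC_+\alpha$.

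**Lemma 9.** *Let $x\in\mathcal X$ and $0<t\le\alpha\phi_0$.*

1. *Every $y\in\mathcal X\cap B_t(x)$ satisfies $\alpha f(x)\le f(y)\le f(x)/\alpha$.*
2. *If $x\in\mathcal X_+$, then $\mathcal P_+(B_t(x))\ge C_+\alpha t$. Consequently, the set $S$ of positives among $k$ independent examples satisfies $\Pr[s(x,S)>t]\le e^{-\gamma tk}$.*

*Proof.* We have $\operatorname{Vol}(N_x)\ge\phi_0/\mu_x\ge\alpha\phi_0/f(x)\ge t/f(x)$, so $B_t(x)\subseteq N_x$. Thus $f(y)\le\mu_x\le f(x)/\alpha$. For the lower bound we may assume $f(y)<f(x)$. Then $B_t(y)$ has a larger radius than $B_t(x)$, so it contains $x$. The upper bound with the roles exchanged gives $f(x)\le f(y)/\alpha$.

If $x\in\mathcal X_+$, Assumptions 2 and 3(b) apply to $B_t(x)\subseteq N_x$ and give $\mathcal P_+(B_t(x))\ge C_+\mathcal P(B_t(x))\ge C_+\alpha t$. Each example is therefore a positive in $B_t(x)$ with probability at least $\gamma t$, and $(1-\gamma t)^k\le e^{-\gamma tk}$. ∎

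The next lemma turns a bound on scores into a bound on cost.

**Lemma 10.** *Let $0<\tau\le\alpha^2\phi_0$. Suppose that, with probability at least $1-\delta$, every point $y$ that a learner $A$ queries after its first $m$ queries satisfies $s(y,\mathcal X_+)\le\tau$. Then*

$$\mathbb E[C_A]\le m+\delta n+C_{\mathcal X_+}\,n\,(\tau/\alpha^2)^{1/D}.$$

*Proof.* Let $T=\{y\in\mathcal X\setminus\mathcal X_+:s(y,\mathcal X_+)\le\tau\}$. Given $y\in T$, choose $x\in\mathcal X_+\cap B_\tau(y)$. Assumption 3(a) and Lemma 9(1) give $\mu_x\le f(x)/\alpha\le f(y)/\alpha^2$, so $\mu_xv_Dd(x,y)^D\le\tau/\alpha^2$. Hence $T$ lies in the union in Assumption 4 with $\phi=\tau/\alpha^2$. Since $\mathcal P_+(T)=0$,

$$\mathcal P(T)\le\mathcal P_-(T)\le C_{\mathcal X_+}(\tau/\alpha^2)^{1/D}.$$

On the event in the statement, $Q_A\le m+|X\cap\mathcal X_+|+|X\cap T|$. Otherwise $Q_A\le n$. Taking expectations proves the lemma. ∎

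### 1.4 Other Related Work

We keep the outer plan of Jiang and Rostamizadeh [4], which [1] also follows: find a positive in each component, bound how far the learner looks, and charge the wasted queries to a neighborhood of $\mathcal X_+$. The simplification is in the middle step, which both papers handle through the connectivity of a neighborhood graph.

Such connectivity results have been proved by covering a set with balls, as in Maier, Hein and von Luxburg [7], and by following paths, as in Chaudhuri and Dasgupta [2] and Kpotufe and von Luxburg [6]. The scale $(\log n/n)^{1/D}$ is familiar from the longest edge of a random minimum spanning tree [5] and from the covering radius of a random sample [8].

We claim no novelty for our individual tools. Computing the expected uncovered mass by Fubini's theorem goes back to Robbins [9] and is standard in coverage theory [3]. Halving a radius, as in Lemma 11(1), is the usual step in packing arguments. Lemma 11(2) is a density-adjusted form of the folklore fact that an $r$-dense subset of a connected set is connected at scale $2r$. Our contribution is to combine these tools so that densities are only ever compared within a single ball. None of the results cited here is used in the proofs.

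## 2 DENSITY-ADJUSTED NON-ADAPTIVE LEARNER

DANA ranks the pool once, using the positives of the initial sample. In both algorithms, ties are broken arbitrarily.

> **Algorithm 1: DANA [1]**
>
> 1. Query a uniformly random $m$-element subset $X_0$ of $X$, and set $F=X_0\cap X_+$.
> 2. While some positive is unqueried, query an unqueried $x\in X$ that minimizes $s(x,F)$.

*Proof of Theorem 5.* Let $t=2\log n/(\gamma m)$, so that $t\le\alpha^2\phi_0$. By symmetry we may take $X_0$ to be the first $m$ examples. Each remaining example is then independent of $F$. Conditioning on its label and location and applying Lemma 9(2), we see that it is a positive of score greater than $t$ with probability at most $e^{-\gamma tm}=n^{-2}$.

With probability at least $1-1/n$, therefore, all positives have score at most $t$. In that case every $y$ queried in Step 2 has $s(y,\mathcal X_+)\le s(y,F)\le t$. Apply Lemma 10 with $\tau=t$ and $\delta=1/n$. ∎

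## 3 DENSITY-ADJUSTED ADAPTIVE LEARNER

DAA enlarges $F$ whenever it discovers a positive.

> **Algorithm 2: DAA [1]**
>
> 1. Query a uniformly random $m$-element subset $X_0$ of $X$, and set $F=X_0\cap X_+$.
> 2. While some positive is unqueried, query an unqueried $x\in X$ that minimizes $s(x,F)$, and add $x$ to $F$ if it is positive.

The following lemma is deterministic. It says that if little mass is uncovered, then a positive of small score is always available.

**Lemma 11.** *Let $L=2^D/\alpha$ and $0<t\le\alpha\phi_0/L$. Suppose that the uncovered set*

$$H=\{w\in\mathcal X_+:s(w,X_+)>t\}$$

*satisfies $\mathcal P_+(H)<C_+t$. Then:*

1. *Every $z\in\mathcal X_+$ satisfies $s(z,X_+)\le Lt$.*
2. *If $F\subsetneq X_+$ meets every component of $\mathcal X_+$, then some $u\in X_+\setminus F$ satisfies $s(u,F)\le L^2t$.*

*Proof.* (1) Suppose that $s(z,X_+)>Lt$, so that $B_{Lt}(z)$ misses $X_+$. The concentric ball of half the radius is $B_{t/\alpha}(z)$. Every $w\in\mathcal X_+$ in this smaller ball has $d(w,X_+)\ge d(z,X_+)/2$ and, by Lemma 9(1), $f(w)\ge\alpha f(z)$. Hence $s(w,X_+)\ge s(z,X_+)/L>t$, that is, $w\in H$. Lemma 9(2) now gives $\mathcal P_+(H)\ge\mathcal P_+(B_{t/\alpha}(z))\ge C_+t$, a contradiction.

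(2) Let $U=X_+\setminus F$, and take a component of $\mathcal X_+$ that meets $U$. It also meets $F$. The continuous function $d(\cdot,F)-d(\cdot,U)$ is nonpositive on $F$ and nonnegative on $U$, so it vanishes at some point $z$ of this component. Thus

$$d(z,F)=d(z,U)=d(z,X_+).$$

Let $u$ be a point of $U$ nearest to $z$. The triangle inequality gives $d(u,F)\le2d(z,X_+)$. By part (1), $u\in B_{Lt}(z)$, so Lemma 9(1) gives $f(u)\le f(z)/\alpha$. Therefore $s(u,F)\le L\,s(z,X_+)\le L^2t$. ∎

*Proof of Theorem 6.* Let $t=2\log n/(\gamma n)$, with $n\ge2$ large enough that $L^2t\le\alpha^2\phi_0$. By Fubini's theorem and Lemma 9(2),

$$\mathbb E[\mathcal P_+(H)]=\int_{\mathcal X_+}\Pr[s(w,X_+)>t]\,d\mathcal P_+(w)\le e^{-\gamma tn}=n^{-2}.$$

Since $C_+t\ge1/n$, Markov's inequality gives $\mathcal P_+(H)<C_+t$ except with probability at most $1/n$. Also, $X_0$ contains a positive from every component except with probability at most $c(1-pq)^m\le1/n$.

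When both events hold, Lemma 11(2) provides an unqueried example of score at most $L^2t$ at every iteration. DAA minimizes the score, so every $y$ queried in Step 2 has $s(y,\mathcal X_+)\le s(y,F)\le L^2t$. Apply Lemma 10 with $\tau=L^2t=4^Dt/\alpha^2$ and $\delta=2/n$. ∎

## 4 DENSITY ESTIMATION

Suppose that the learners use an estimate $\hat f$, which may depend on the pool. Assume that, with probability at least $1-1/n$, we have $af\le\hat f\le bf$ on $X$ for constants $0<a\le b$. On this event, whenever some unqueried example has true score at most $\tau$, the example selected has true score at most $(b/a)\tau$.

Both proofs therefore apply with $(b/a)\tau$ in Lemma 10, provided this is at most $\alpha^2\phi_0$. That holds for large $n$ with the stated choices of $m$. Each bound gains an additive $1$, and its last term is multiplied by $(b/a)^{1/D}$.

## 5 CONCLUSION

The guarantees for DANA and DAA rest on the same empty-ball estimate. For DANA we sum it over the pool. For DAA we integrate it over the positive support, and one equidistant point turns the result into progress at every iteration.

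## REFERENCES

[1] MohammadHossein Bateni, Hossein Esfandiari, Samira HosseinGhorban, and Alipasha Montaseri. 2024. Improved Active Covering via Density-Based Space Transformation. In *KDD*. doi:10.1145/3637528.3671794.

[2] Kamalika Chaudhuri and Sanjoy Dasgupta. 2010. Rates of convergence for the cluster tree. *NeurIPS* 23.

[3] Peter Hall. 1984. Mean and variance of vacancy for distribution of $k$-dimensional spheres within $k$-dimensional space. *Journal of Applied Probability* 21.

[4] Heinrich Jiang and Afshin Rostamizadeh. 2021. Active Covering. In *ICML*. PMLR 139, 5013–5022.

[5] Gady Kozma, Zvi Lotker, and Gideon Stupp. 2006. On the connectivity of the Poisson process on fractals. arXiv:math/0604261.

[6] Samory Kpotufe and Ulrike von Luxburg. 2011. Pruning nearest neighbor cluster trees. In *ICML*. arXiv:1105.0540.

[7] Markus Maier, Matthias Hein, and Ulrike von Luxburg. 2009. Optimal construction of $k$-nearest neighbor graphs for identifying noisy clusters. arXiv:0912.3408.

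[8] A. Reznikov and E. B. Saff. 2015. The covering radius of randomly distributed points on a manifold. arXiv:1504.03029.

[9] Herbert E. Robbins. 1944. On the measure of a random set. *Annals of Mathematical Statistics* 15, 70–74.

## A THE FORM OF ASSUMPTION 3

This appendix explains our formulation of Assumption 3. The proofs above do not depend on it.

**Read literally, condition (1) cannot hold.** Suppose that it does, and choose $0<a<b$ with $\mathcal P(\{a\le f\le b\})>1-\phi_0$. Every $N_x$ meets this set, so (1) gives $\alpha a\le f\le b/\alpha$ throughout $N_x$. The interior of $N_x$ thus lies in $\mathcal X$, and $\operatorname{Vol}(N_x)\ge\alpha\phi_0/b$. So $\mathcal X$ contains a ball of one fixed radius about each of its points, which forces $\mathcal X=\mathbb R^D$. Then $f\ge\alpha a$ everywhere, contradicting $\int f=1$.

**Restricting (1) to the support is not enough.** One might take the infimum in (1) over $N_x\cap\mathcal X$ only. This still implies Assumption 3(a), but it no longer implies 3(b). The proofs in [1] also rely on 3(b), through the inequality $\mathcal P(B)\ge(\inf_{N_x}f)\operatorname{Vol}(B)$. The following example shows that both theorems fail without it.

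Let $D=2$. Let $\mathcal P$ be uniform on the union of the positive cusp $\mathcal X_+=\{0\le x_1\le1,\ 0\le x_2\le x_1^4\}$ and the negative square $[1,2]\times[0,1]$. The restricted form of (1) holds with $\alpha=1$, and both learners rank points by Euclidean distance.

Assumption 4 holds because its union meets the square within a strip of width $O(\sqrt\phi)$. For Assumption 2, consider a ball $B$ centered in the cusp.

- If $B$ misses the square, then $\mathcal P_+(B)\ge\mathcal P(B)$.
- If $B$ meets the square and has radius at most $1/2$, its center lies in the Lipschitz region $\mathcal X_+\cap\{x_1\ge1/2\}$. This region fills at least a fixed fraction of $B$.
- If the radius exceeds $1/2$, then $\mathcal P_+(B)$ is bounded below, by compactness.

Put $\epsilon=n^{-1/5}$, and let $n^{0.45}\le m=o(n)$. This range includes both $\widetilde\Theta(n^{2/3})$ and $\widetilde\Theta(n^{1/2})$. Consider the event that exactly one example $u$ has first coordinate at most $2\epsilon$, that this coordinate is at most $\epsilon$, and that $u\notin X_0$. Its probability is

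$$\frac{n-m}{6n}\Big(1-\frac{16}{3n}\Big)^{n-1}\longrightarrow\frac{e^{-16/3}}6>0.$$

On this event, $u$ is a positive at distance more than $\epsilon$ from every other example.

Since $m\epsilon^2\ge n^{0.05}$, with probability tending to one each square $[1-\epsilon/4,1]\times[j\epsilon/4,(j+1)\epsilon/4]$, for integers $0\le j\le2/\epsilon$, contains an initial positive. Also with probability tending to one, the strip $(1,1+\epsilon/4]\times[0,1/2]$ contains $\Omega(n\epsilon)$ negatives. Each of these is then within distance $\epsilon$ of an initial positive, so both learners query it before $u$.

In this example the expected excess cost equals the expected number of negative queries. It is therefore $\Omega(n^{4/5})$, which exceeds both bounds.
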